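# A Companion Metropolis-Hastings Algorithm for Intractable Normalizing Constants, with Stationary Bias Independent of the Mixing of the Auxiliary Chains

Claude

*Autonomous unpublished manuscript*

Samplers that replace perfect simulation by short auxiliary Markov chains usually have a bias that depends on how well those chains mix. This letter introduces the companion Metropolis-Hastings (CMH) algorithm, which keeps $m$ auxiliary chains and advances each by one step per iteration. Its stationary law is explicit and is the same for all invariant auxiliary kernels. For a one-parameter exponential family with a bounded statistic and a bounded parameter interval, its total variation bias is at most $7e^{-(m+1)V}$, where $V$ is an explicit ratio of elliptic integrals. Under a uniform prior, this is the best worst-case bias, up to a factor independent of $m$, among all samplers whose stationary law is an $m$-sample augmentation that does not use the unknown density of states. In dimension $d$, if the prior is supported in a ball of radius $r$ on which the log normalizing constant has fourth derivative at most $M$, then $2d+1$ chains give bias at most $\sqrt d\,Mr^4/4$. Without smoothness, an augmentation can need exponentially many samples in $d$. For data from a ferromagnetic autologistic model with nonzero field on $n$ sites with degrees between $1$ and a fixed bound, five chains placed around the pseudo-likelihood estimate give bias $O(n^{-1}\log^2 n)$ with probability tending to one, at any temperature. The running time, unlike the bias, still depends on the auxiliary kernels.

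## 1 Introduction

Autologistic models, Potts models, and exponential random graph models all specify the likelihood only up to a factor that depends on the parameter:

$$f(x|\theta)=\frac{g(x,\theta)}{\kappa(\theta)},\qquad x\in\mathcal X,\quad \theta\in\Theta\subset\mathbb R^d. \tag{1.1}$$

Here $g>0$ can be evaluated and $\kappa$ cannot. We write $\psi=\log\kappa$. Under a prior $\pi$, the posterior is

$$\pi(\theta|x)\propto \pi(\theta)\,g(x,\theta)\,e^{-\psi(\theta)}, \tag{1.2}$$

and the Metropolis-Hastings (MH) ratio for it cannot be computed.

The algorithms of Møller, Pettitt, Reeves, and Berthelsen (2006) and Murray, Ghahramani, and MacKay (2006) are exact, but they require a perfect sample at every iteration. Liang (2010) substituted a short Markov chain for the perfect sample. Liang and Jin (2013) proposed the Monte Carlo MH (MCMH) algorithm, which estimates $\kappa(\vartheta)/\kappa(\theta)$ by

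$$\frac1m\sum_{j=1}^m\frac{g(y_j,\vartheta)}{g(y_j,\theta)}, \tag{1.3}$$

with $y_1,\dots,y_m$ produced by a Markov chain for $f(\cdot|\theta)$. Both substitutions change the stationary law. Alquier, Friel, Everitt, and Boland (2016) bounded the bias of such an averaged ratio by $O(m^{-1/2})$ when the auxiliary samples are exact. When they come from a Markov chain, the bias also depends on its mixing, which is usually unknown (see Haran, Kang, & Park, 2026).

Other methods remove the bias at a different price. Adaptive algorithms draw on a growing history (Atchadé, Lartillot, & Robert, 2013; Liang, Jin, Song, & Liu, 2016). Random truncation of series gives estimators with random cost that may be negative (Lyne, Girolami, Atchadé, Strathmann, & Simpson, 2015; Wei & Murray, 2017), and there are general obstacles to making such estimators nonnegative (Jacob & Thiery, 2015). Chen, Chakraborty, and Bhadra (2025) use exact draws from an underlying independence model.

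Liang and Jin (2013) compare MCMH with the grouped independence MH (GIMH) algorithm for marginal inference (Beaumont, 2003; Andrieu & Roberts, 2009). Both carry $m$ samples from one iteration to the next, but only GIMH is exact for every $m$. The comparison raises a question. If a sampler stores $m$ auxiliary samples and can only move them by Markov steps, how close to equation 1.2 can its stationary law be?

We approach this question by replacing the average in equation 1.3 with a product. The $j$th sample is kept at its own *companion* parameter $T_j(\theta)$. The companions are chosen so that $\kappa(\theta)\prod_j\kappa(T_j(\theta))$ is nearly constant in $\theta$, and they can be chosen without knowing $\kappa$. The resulting chain is an ordinary MCMC sampler for a computable joint density. The main results are these:

- For one-parameter exponential families with a bounded statistic on a bounded interval, the bias is at most $7e^{-(m+1)V}$, with $V$ explicit (theorem 1). In the worst case, no $m$-sample augmentation, as defined in section 3, improves this by more than a factor independent of $m$ (theorem 5).
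- On a small ball in $\mathbb R^d$ where $\psi$ is smooth, $2d+1$ companions cancel all terms of $\psi$ up to third order (theorem 2). On a box where $\psi$ is analytic, the bias decays exponentially in $m^{1/d}$ (theorem 3). Without regularity, an augmentation with small relative error can need $m+1\ge2^{d-2}$ (theorem 6).
- For exponential families, reversible kernels, and local proposals, the sampler with $2d+1$ companions has a spectral gap at least of the order of the ideal MH gap times the gap of the auxiliary kernel (theorem 4).

Section 2 gives the algorithm and its bias and convergence theory. Section 3 gives the lower bounds, and section 4 treats autologistic models. Section 5 relates the construction to earlier augmentations, and section 6 concludes. Proofs are in the appendixes.

## 2 The Companion Metropolis-Hastings Algorithm

**2.1 The Algorithm.** Fix measurable maps $T_1,\dots,T_m$ from $\Theta$ to parameter values at which the model is defined. The state is $(\theta_t,y_1,\dots,y_m)$, and one iteration is as follows.

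**Companion MH Algorithm**

1. Draw $\vartheta$ from a proposal $Q(\theta_t,\cdot)$. If $\vartheta\notin\Theta$, set $\theta_{t+1}=\theta_t$ and go to step 4.
2. Compute
$$R=\frac{\pi(\vartheta)\,g(x,\vartheta)\,Q(\vartheta,\theta_t)}{\pi(\theta_t)\,g(x,\theta_t)\,Q(\theta_t,\vartheta)}\ \prod_{j=1}^m\frac{g(y_j,T_j(\vartheta))}{g(y_j,T_j(\theta_t))}.$$
3. Put $\theta_{t+1}=\vartheta$ with probability $\min\{1,R\}$, and $\theta_{t+1}=\theta_t$ otherwise.
4. For each $j$ independently, move $y_j$ by one step of a Markov kernel that leaves $f(\cdot|T_j(\theta_{t+1}))$ invariant.

The auxiliary chains are never restarted, and step 4 can be run in parallel. Define

$$D(\theta)=\psi(\theta)+\sum_{j=1}^m\psi(T_j(\theta)),\qquad \delta=\sup_\Theta D-\inf_\Theta D .$$

Write $\|\cdot\|$ for the total variation norm, normalized so that distances lie in $[0,1]$.

**Lemma 1.** *Suppose $\delta<\infty$. For every choice of kernels in step 4, the CMH algorithm leaves invariant the density*

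$$p(\theta,\boldsymbol y)\propto\pi(\theta)\,g(x,\theta)\prod_{j=1}^m g(y_j,T_j(\theta)). \tag{2.1}$$

*Its $\theta$-marginal is $\tilde\pi(\theta)\propto\pi(\theta|x)e^{D(\theta)}$, and*

$$\left|\log\frac{\tilde\pi(\theta)}{\pi(\theta|x)}\right|\le\delta,\qquad \|\tilde\pi-\pi(\cdot|x)\|\le\frac\delta4 .$$

We call $\|\tilde\pi-\pi(\cdot|x)\|$ the *bias*, and the essential supremum of the absolute log ratio the *relative error*. Convergence to equation 2.1 is a question of standard MCMC theory. For example, suppose $\mathcal X$ is finite, $\Theta$ is a box or a ball, and $\pi$, $g$, $Q$, and the transition probabilities in step 4 are bounded above and away from zero. Then one iteration satisfies Doeblin's condition, so the chain is uniformly ergodic.

If $\Theta$ has $m+1$ points, the companions of $\theta$ can be the other $m$ points, and then $\delta=0$. When $\Theta$ is a continuum, the companions must slide as $\theta$ moves.

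**2.2 Three Choices of Companions.** By an *exponential family* we mean a model with $g(y,\theta)=\exp\{\theta\cdot S(y)\}$ relative to a finite base measure. The image $\mu$ of the base measure under $S$ is the *density of states*, so that $\kappa(\theta)=\int e^{\theta\cdot t}\mu(dt)$.

**CMH-I (one parameter).** Consider an exponential family with $d=1$, a bounded statistic, and a bounded parameter interval. After affine changes, $0\le S\le1$ and $\Theta=[0,L]$. Put

$$K=\int_0^{\pi/2}\frac{du}{\sqrt{1-(1-e^{-L})\sin^2u}},\qquad K'=\int_0^{\pi/2}\frac{du}{\sqrt{1-e^{-L}\sin^2u}},\qquad V=\frac{\pi K'}{K}.$$

Then $V\sim\pi^2/L$ as $L\to\infty$. Let $\operatorname{dn}$ be the Jacobi elliptic function with squared modulus $1-e^{-L}$, and set

$$\chi(\varphi)=L+2\log\operatorname{dn}(K\varphi/\pi).$$

This function is even and $2\pi$-periodic, and it decreases from $L$ to $0$ on $[0,\pi]$. For $\theta=\chi(\varphi)$ with $\varphi\in[0,\pi]$, take

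$$T_j(\theta)=\chi\Big(\varphi+\frac{2\pi j}{m+1}\Big),\qquad j=1,\dots,m .$$

**CMH-II ($2d+1$ companions).** Let $\Theta$ be contained in the closed ball $B(c,r)$. Write $u=\theta-c$, and let $a_1(u),\dots,a_d(u)$ be the columns of

$$A(u)=(r^2I-uu^{T})^{1/2}.$$

The companions are

$$c-u,\qquad c\pm a_1(u),\ \dots,\ c\pm a_d(u).$$

They lie in $B(c,r)$. Together with $\theta$, they form a point set whose moments up to order three do not depend on $\theta$.

**CMH-III (a box).** Let $\Theta=\prod_{i=1}^d[c_i-r_i,c_i+r_i]$, and write $\theta_i=c_i+r_i\cos\varphi_i$ with $\varphi_i\in[0,\pi]$. Fix an integer $k\ge2$. The $m=k^d-1$ companions are the points with coordinates

$$c_i+r_i\cos(\varphi_i+2\pi j_i/k),\qquad j\in\{0,\dots,k-1\}^d\setminus\{0\}.$$

**2.3 Bias and Convergence.** Theorems 1 to 3 hold for every prior on $\Theta$, every data set, and every choice of invariant kernels in step 4.

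**Theorem 1.** *For every exponential family with $0\le S\le1$ and $\Theta=[0,L]$, CMH-I satisfies*

$$\delta\le\frac{14}{\sinh((m+1)V)},\qquad \|\tilde\pi-\pi(\cdot|x)\|\le7e^{-(m+1)V}.$$

No regularity of $\mu$ is assumed, so the interval may contain a phase transition. The next two theorems use regularity to reduce $m$. They do not require an exponential family.

**Theorem 2.** *Suppose $\psi$ is four times continuously differentiable on $B(c,r)$, and its fourth derivative has norm at most $M$ there as a multilinear form. Then CMH-II satisfies*

$$\delta\le\sqrt d\,Mr^4,\qquad \|\tilde\pi-\pi(\cdot|x)\|\le\tfrac14\sqrt d\,Mr^4 .$$

For a regular model on $n$ sites, $M$ is of order $n$ and the posterior has width of order $n^{-1/2}$. A fixed number of chains then gives a bias that vanishes as the system grows.

The number $2d+1$ has the right order for CMH. Suppose $\Theta$ has an interior point and $\delta=0$ for every convex quadratic $\psi$. Then the sum of the matrices $(1,z)(1,z)^T$, taken over $\theta$ and its companions $z$, is constant. Its range contains every $(1,\theta)$, so its rank is $d+1$, and hence $m\ge d$.

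**Theorem 3.** *Suppose $\psi$ extends holomorphically to a neighborhood of the product of the ellipses $\{c_i+r_i\cos\varphi:|\operatorname{Im}\varphi|\le v\}$, with $|\psi|\le H$ on that product. Then CMH-III satisfies*

$$\delta\le2k^dH\{\coth^d(kv/2)-1\}.$$

Slow auxiliary kernels do not affect these bounds, but they lengthen the run. The following theorem bounds that effect for CMH-II.

**Theorem 4.** *Consider an exponential family with $\nabla^2\psi\preceq\Lambda I$ on $B(c,r)$, and let $\Theta\subset B(c,r/2)$. Assume the following:*

- *The proposal density is symmetric and vanishes when $|\vartheta-\theta|>\Lambda^{-1/2}$. The ideal MH chain for $\pi(\cdot|x)$ with this proposal has spectral gap $\gamma_0$.*
- *The kernels in step 4 are reversible, with absolute spectral gap at least $\gamma$.*

*Let CMH-II perform either steps 1 to 3 or step 4, each with probability $1/2$. This chain is reversible, and its spectral gap is at least $e^{-\delta}\gamma_0\gamma/24$.*

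The constant does not depend on $d$, $r$, or the size of the sample space.

## 3 Lower Bounds on the Number of Auxiliary Samples

Consider exponential families whose density of states is unknown, and fix the observed value $S(x)$. An *$m$-sample augmentation* is a joint law proportional to

$$w(\theta,t_1,\dots,t_m)\,d\theta\,\mu(dt_1)\cdots\mu(dt_m), \tag{3.1}$$

where $t_j=S(y_j)$ and the total mass is finite and positive. The function $w\ge0$ may depend on the prior and on $S(x)$ in any way, but not on $\mu$. Further latent variables are allowed, since they can be integrated into $w$. We again write $\tilde\pi$ for the $\theta$-marginal.

These laws can be evaluated up to a constant and sampled by ordinary MH moves. The class contains CMH. It also contains every GIMH scheme whose nonnegative estimator is a function of the statistics of $m$ samples held at fixed parameter values. It does not contain the exchange algorithm, MCMH, adaptive algorithms, or algorithms that store an unbounded number of samples, and the bounds below say nothing about those.

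**Theorem 5.** *Let $0\le S\le1$, and let the prior be uniform on $[0,L]$. There is $c_L>0$, depending only on $L$, such that every $m$-sample augmentation satisfies*

$$\sup_\mu\|\tilde\pi-\pi(\cdot|x)\|\ge c_L\,e^{-(m+1)V}.$$

*Its worst-case relative error is at least $\frac12\log(1+e^{-(m+1)V})$. Both bounds hold already when the supremum is restricted to measures on $\{0,1\}$.*

Thus no augmentation with finitely many samples is exact for all $\mu$, and CMH-I attains the optimal order. By theorems 1 and 5, the smallest $m$ that guarantees relative error $\varepsilon\le1$ satisfies

$$m+O(1)=\frac{\log(1/\varepsilon)+O(1)}{V},$$

with absolute constants in both error terms.

In high dimension, some restriction on the model is necessary.

**Theorem 6.** *Let $S$ take values in $\{0,1\}^d$, and let the prior be uniform on $[0,L]^d$ with $L\ge2\log(2d)$. If an $m$-sample augmentation has relative error at most $1/20$ for every $\mu$, then $m+1\ge2^{d-2}$.*

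## 4 Bayesian Analysis for Spatial Autologistic Models

Let $G$ be a graph with $n$ sites, edge set $E$, and maximum degree at most $\Delta$. The autologistic model has $\theta=(\alpha,\beta)$ and

$$g(x,\theta)=\exp\Big\{\alpha\sum_ix_i+\beta\sum_{ij\in E}x_ix_j\Big\},\qquad x\in\{-1,1\}^n .$$

Liang and Jin (2013) used this model to show that MCMH remains usable at large $\beta$, where their perfect sampler failed. For CMH, the stationary bias can be bounded at every temperature as long as $\alpha$ stays away from zero. We take $\alpha>0$; the other sign is symmetric.

**Corollary 1.**

*(a) Let $\Theta=[\alpha_0,\alpha_1]\times[0,\beta_1]$ with $\alpha_0>0$. There are $C,c'>0$, depending only on $\Theta$ and $\Delta$, such that for every graph, prior, and data set, CMH-III has bias at most $Cne^{-c'k}$. Hence $O(\log^2(n/\varepsilon))$ chains give bias at most $\varepsilon$.*

*(b) Consider a sequence of graphs with $n\to\infty$ and all degrees between $1$ and $\Delta$. Let $x\sim f(\cdot|\theta^*)$ with $\alpha^*>0$ and $\beta^*>0$. Let the prior be uniform on a fixed box with $\theta^*$ in its interior. Run CMH-II, which has five auxiliary chains, with $c$ the maximum pseudo-likelihood estimate, with $r=C_0\sqrt{(\log n)/n}$, and with the prior restricted to $B(c,r/2)$. If $C_0$ is large enough, then with probability tending to one,*

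$$\|\tilde\pi-\pi(\cdot|x)\|\le C\,\frac{\log^2n}{n},$$

*where $\pi(\cdot|x)$ is the unrestricted posterior and $C$ does not depend on $n$.*

A single Gibbs cycle per chain may be used in step 4. At low temperature the Gibbs sampler can mix slowly, and a cluster update may then be preferable. The choice changes the running time but not $\tilde\pi$.

## 5 CMH, GIMH, and Earlier Augmentations

CMH resembles GIMH in that its stationary law is known on the enlarged space. It differs in what is estimated. The product $\prod_jg(y_j,T_j(\theta))$ integrates to an approximation of $C/\kappa(\theta)$, where the constant $C$ is unknown and irrelevant.

The finite example in section 2.1 is closely related to the product-space view of the exchange algorithm in Murray et al. (2006), where each parameter setting owns a data set. What is added here is the motion of the companions with $\theta$, and the matching lower bound.

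Geometric decay in $m$ can also be obtained by truncating the rejection-sampling augmentation of Rao, Lin, and Dunson (2016). Suppose $g(y,\theta)\le\bar g(y)$, and put $\rho(\theta)=\kappa(\theta)/\int\bar g$. The joint density

$$\pi(\theta)g(x,\theta)\prod_{j=1}^m\bar g(y_j)\ \sum_{i=0}^m\ \prod_{j\le i}\Big(1-\frac{g(y_j,\theta)}{\bar g(y_j)}\Big)$$

has marginal proportional to $\pi(\theta|x)\{1-(1-\rho(\theta))^{m+1}\}$. In the setting of theorem 1, this guarantees an exponent of about $e^{-L}$ per sample, whereas the optimal exponent is about $\pi^2/L$. Since $L$ grows with the size of the model, the difference is between exponentially and linearly many samples.

Several tools in the proofs are classical:

- Theorems 1 and 3 use the exponential accuracy of the trapezoidal rule (Trefethen & Weideman, 2014), combined in theorem 1 with a conformal change of variable as in Hale and Trefethen (2008).
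- The constant $V$ is the one in Zolotarev's problem for two intervals, and theorem 5 adapts the potential-theoretic lower bound for that problem (Gonchar, 1969; Beckermann & Townsend, 2017).
- The points of CMH-II are a projection of the cross-polytope, which is a spherical 3-design (Delsarte, Goethals, & Seidel, 1977).
- Theorem 4 is a decomposition argument in the manner of Madras and Randall (2002).
- The use of zero-free regions to approximate $\psi$ by polynomials is developed in Barvinok (2016).

## 6 Conclusion

Keeping the auxiliary samples at companion parameters turns a posterior with an intractable normalizing constant into the marginal of an ordinary latent variable model, up to an explicit error. The algorithm needs no perfect sampling and no inner burn-in, and it uses $m$ kernel steps per iteration. For one-parameter exponential families with a bounded statistic on a bounded interval, its worst-case bias has the optimal order among $m$-sample augmentations. For smooth models localized to a small ball, $2d+1$ chains suffice.

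The optimal exponent is determined here only for $d=1$. The results are theoretical, and a numerical comparison with MCMH remains to be done.

## Appendix A: Proof of Theorems

**Proof of Lemma 1.** Steps 1 to 3 are an MH update of $\theta$ for the density 2.1. Under that density, the $y_j$ are conditionally independent given $\theta$, with laws $f(\cdot|T_j(\theta))$, so step 4 also preserves it. Integrating out $\boldsymbol y$ gives the marginal.

The ratio $\rho=\tilde\pi/\pi(\cdot|x)$ has posterior mean one and takes values in an interval $[b,be^\delta]$ containing $1$. This gives the first bound. For $\delta>0$, convexity gives

$$E(\rho-1)^+\le\frac{(1-b)(be^\delta-1)}{b(e^\delta-1)}\le\tanh(\delta/4)\le\delta/4,$$

where the middle expression is largest at $b=e^{-\delta/2}$. The case $\delta=0$ is trivial. ∎

The next two proofs use standard properties of $\operatorname{dn}$ (Akhiezer, 1990). The function $\operatorname{dn}^2$ maps the rectangle with corners $0,K,K+iK',iK'$ conformally onto the lower half-plane, sending these corners to $1,e^{-L},0,\infty$. By reflection, $\chi$ has the following properties.

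- **(P1)** It is even, $2\pi$-periodic, and holomorphic on $|\operatorname{Im}\varphi|<V$, and there $|\operatorname{Im}\chi|<\pi$.
- **(P2)** It maps $(0,\pi)+i(0,V)$ into the strip $-\pi<\operatorname{Im}\theta<0$. For $0<\varphi<\pi$, the boundary value is $\chi(\varphi+iV)=a(\varphi)-i\pi$, with $a$ decreasing.
- **(P3)** In one period of the strip $|\operatorname{Im}\varphi|<V$, the function $e^\chi$ takes every value in $\mathbb C\setminus(-\infty,0]$ exactly twice, at points $\pm\varphi$. On the boundary of the strip its values lie in $[-\infty,0]$.

Write $N=m+1$.

**Proof of Theorem 1.** Let $0<\eta<\pi$ and let $a$ be real. For $t\in[0,1]$, the numbers $e^{(a+i\eta)t}$ lie in the sector $0\le\arg z\le\eta$. Hence $\kappa$ has no zeros in $|\operatorname{Im}\theta|<\pi$, the function $\psi$ is holomorphic there, and $0\le\operatorname{Im}\psi(a+i\eta)\le\eta$.

For $a'>a$,

$$2\operatorname{Im}\big[\kappa(a'+i\eta)\overline{\kappa(a+i\eta)}\big]=\iint\big(e^{a't+at'}-e^{a't'+at}\big)\sin(\eta(t-t'))\,\mu(dt)\mu(dt')\ge0,$$

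because both factors have the sign of $t-t'$. So $\operatorname{Im}\psi(a+i\eta)$ is nondecreasing in $a$. Now let $\eta\uparrow\pi$. Away from the isolated zeros of the entire function $\kappa$, the boundary value $\operatorname{Im}\psi(a+i\pi)$ exists, lies in $[0,\pi]$, and is nondecreasing in $a$.

By (P1), $G=\psi\circ\chi$ has an expansion $G(\varphi)=\sum_{\ell\ge0}g_\ell\cos\ell\varphi$ with real coefficients, valid for $|\operatorname{Im}\varphi|<V$. For real $\varphi$ and $0<\eta<V$,

$$-\operatorname{Im}G(\varphi+i\eta)=\sum_{\ell\ge1}g_\ell\sinh(\ell\eta)\sin\ell\varphi .$$

By (P2), the left side lies in $[0,\pi]$ when $0<\varphi<\pi$. As $\eta\uparrow V$, it converges for almost every such $\varphi$ to

$$b(\varphi)=\operatorname{Im}\psi(a(\varphi)+i\pi),$$

which is nonincreasing. Bounded convergence gives

$$g_\ell\sinh(\ell V)=\frac2\pi\int_0^\pi b(\varphi)\sin\ell\varphi\,d\varphi .$$

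The function $b$ is a mixture of indicators of intervals $(0,\xi)$, with total mass at most $\pi$. Also $0\le\int_0^\xi\sin\ell\varphi\,d\varphi\le2/\ell$. Therefore

$$0\le g_\ell\le\frac{4}{\ell\sinh(\ell V)} .$$

Summing over the $N$ equally spaced shifts removes every frequency that is not a multiple of $N$:

$$D(\chi(\varphi))=\sum_{j=0}^{N-1}G(\varphi+2\pi j/N)=N\sum_{\ell\ge0}g_{\ell N}\cos(\ell N\varphi).$$

Since $\sinh(\ell z)\ge\ell\sinh z$ for $z>0$,

$$\delta\le\sum_{\ell\ge1}\frac{8}{\ell\sinh(\ell NV)}\le\frac{4\pi^2}{3\sinh(NV)}\le\frac{14}{\sinh(NV)} .$$

If $e^{-NV}\ge1/7$, the bound on the bias is trivial. Otherwise, lemma 1 bounds the bias by

$$\frac{2\pi^2}{3}\cdot\frac{e^{-NV}}{1-1/49}\le7e^{-NV}.\qquad∎$$

**Proof of Theorem 2.** Let $J=\nabla^2\psi(c)$, and define

$$\mathcal R(z)=\psi(c+z)+\psi(c-z)-2\psi(c)-z^TJz .$$

For $|z|\le r$, Taylor's theorem gives $|\mathcal R(z)|\le M|z|^4/12$ and $|\nabla\mathcal R(z)|\le M|z|^3/3$. Since $uu^T+\sum_ia_i(u)a_i(u)^T=r^2I$,

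$$D(\theta)=(2d+2)\psi(c)+r^2\operatorname{tr}J+\mathcal R(u)+\sum_{i=1}^d\mathcal R(a_i(u)).$$

For $u\ne0$, put $e=u/|u|$. Then $A(u)=rI-(r-\sqrt{r^2-|u|^2})\,ee^T$, so

$$\sum_i|a_i(u)-a_i(0)|\le r\sum_i|e_i|\le r\sqrt d .$$

It follows that $|D(\theta)-D(c)|\le Mr^4(1/12+\sqrt d/3)$. Hence $\delta\le\sqrt d\,Mr^4$, and lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Let $G(\varphi)$ be the value of $\psi$ at the point with coordinates $c_i+r_i\cos\varphi_i$. Shifting contours shows that its Fourier coefficients satisfy $|\hat G(\ell)|\le He^{-v|\ell|_1}$ for $\ell\in\mathbb Z^d$. Summing over the $k^d$ shifts gives

$$D=k^d\sum_{\ell\in k\mathbb Z^d}\hat G(\ell)e^{i\ell\cdot\varphi}.$$

The term $\ell=0$ is constant. The bound follows from $\sum_{j\in\mathbb Z}e^{-kv|j|}=\coth(kv/2)$. ∎

**Proof of Theorem 4.** Both kinds of move are reversible for the density 2.1, so their mixture is reversible. Let $F_\theta$ be the conditional density of $\boldsymbol y$ given $\theta$.

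We first bound the overlap of $F_\theta$ and $F_\vartheta$. Put $u=\theta-c$, $u'=\vartheta-c$, $A=A(u)$, and $A'=A(u')$. Both matrices have smallest eigenvalue at least $\sqrt3r/2$, and

$$A(A-A')+(A-A')A'=u'u'^T-uu^T .$$

The right side has Frobenius norm at most $r|u-u'|$. Hence $\|A-A'\|_F\le|u-u'|/\sqrt3$, and

$$\sum_j|T_j(\theta)-T_j(\vartheta)|^2\le\tfrac53|\theta-\vartheta|^2 .$$

For $z,z'\in B(c,r)$,

$$\int\sqrt{f(\cdot|z)f(\cdot|z')}=\exp\Big\{\psi\Big(\frac{z+z'}2\Big)-\frac{\psi(z)+\psi(z')}2\Big\}\ge e^{-\Lambda|z-z'|^2/8}.$$

Thus, whenever $\theta,\vartheta\in\Theta$ and $Q(\theta,\vartheta)>0$,

$$\int\min(F_\theta,F_\vartheta)\ge\frac12\Big(\int\sqrt{F_\theta F_\vartheta}\Big)^2\ge\frac12e^{-5/12}>0.3. \tag{A.1}$$

Let $h(\theta,\boldsymbol y)$ be square integrable. Write $\bar h(\theta)=E(h|\theta)$ and $W=E\operatorname{Var}(h|\theta)$. Let $\mathcal E_1$ and $\mathcal E_2$ be the Dirichlet forms of $h$ for steps 1 to 3 and for step 4. The product of the auxiliary kernels has gap at least $\gamma$, so $W\le\mathcal E_2/\gamma$. By equation A.1,

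$$0.3\,(\bar h(\theta)-\bar h(\vartheta))^2\le3\Big[\operatorname{Var}(h|\theta)+\operatorname{Var}(h|\vartheta)+\int\min(F_\theta,F_\vartheta)\,(h(\theta,\cdot)-h(\vartheta,\cdot))^2\Big].$$

Integrate this against $\frac12Q(\theta,\vartheta)\min\{\tilde\pi(\theta),\tilde\pi(\vartheta)\}$. A product of minima is at most the minimum of the products, so the right side integrates to at most $3(W+\mathcal E_1)$.

The left side integrates to $0.3$ times the Dirichlet form of $\bar h$ for the ideal MH chain with target $\tilde\pi$. That chain has gap at least $e^{-\delta}\gamma_0$, because $\tilde\pi/\pi(\cdot|x)$ varies by a factor of at most $e^\delta$. Hence

$$\operatorname{Var}\bar h\le10e^\delta(W+\mathcal E_1)/\gamma_0 .$$

Using $\gamma_0\le2$ and $\gamma\le1$, we obtain

$$\operatorname{Var}h=W+\operatorname{Var}\bar h\le\frac{12e^\delta}{\gamma_0\gamma}(\mathcal E_1+\mathcal E_2).$$

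The Dirichlet form of the mixture is $(\mathcal E_1+\mathcal E_2)/2$, which proves the theorem. ∎

**Proof of Theorem 5.** For $s>0$, let $\mu_s$ put mass $s$ at $0$ and mass $1$ at $1$, so that $\kappa(\theta)=s+e^\theta$. Integrating equation 3.1 over the $t_j$ gives a polynomial $P_\theta(s)$ of degree at most $m$. Its coefficients are nonnegative and integrable in $\theta$. Put

$$q_\theta(s)=e^{-\theta S(x)}(s+e^\theta)P_\theta(s),\qquad q(s)=\frac1L\int_0^Lq_\theta(s)\,d\theta .$$

These polynomials have degree at most $N$, and $q(s)>0$ for $s>0$. For each $s$, the ratio $\rho_s(\theta)=\tilde\pi(\theta)/\pi(\theta|x)$ is proportional to $q_\theta(s)$ as a function of $\theta$. Define

$$F_\theta(z)=1-\frac{q_\theta(-z)}{q(-z)} .$$

Then $F_\theta(e^\theta)=1$ unless $q(-e^\theta)=0$. We show that this prevents $F_\theta$ from being too small on the negative axis.

*Step 1: removing the poles.* Let $z_1,\dots,z_{N'}$, with $N'\le N$, be the zeros of $q(-z)$ in $\mathbb C\setminus(-\infty,0]$, counted with multiplicity. Using the principal square root, put

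$$b_i(z)=\frac{\sqrt z-\sqrt{z_i}}{\sqrt z+\overline{\sqrt{z_i}}},\qquad \mathcal B=\prod_ib_i .$$

Each $b_i$ has modulus one on the slit $(-\infty,0]$.

For almost every $\theta$, each monomial of $q_\theta$ also occurs in $q$, so $F_\theta$ is bounded near $0$ and $\infty$. Therefore $F_\theta\mathcal B$ is a bounded holomorphic function of $\sqrt z$ in the right half-plane, continuous up to the boundary. Poisson's formula at $\sqrt z=e^{\theta/2}$ gives

$$|\mathcal B(e^\theta)|\le\frac1\pi\int_{\mathbb R}|F_\theta(-\tau^2)|\,\frac{e^{\theta/2}}{e^\theta+\tau^2}\,d\tau. \tag{A.2}$$

This also holds if $q(-e^\theta)=0$, since the left side then vanishes.

*Step 2: $\mathcal B$ is not too small.* By (P3), the function $-\log|b_i(e^{\chi(\varphi)})|$ is harmonic on the periodic strip $|\operatorname{Im}\varphi|<V$, except for logarithmic poles at two points $\pm\varphi_i$, which may coincide. It tends to zero at the boundary.

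By Jensen's form of the mean value property, its mean over the line $\operatorname{Im}\varphi=\eta$ is an even, piecewise linear function of $\eta$. This function vanishes at $\pm V$, and its slope drops by one at each of $\pm\operatorname{Im}\varphi_i$. Its value at $\eta=0$ is therefore $V-|\operatorname{Im}\varphi_i|\le V$. Summing over $i$ and using evenness,

$$\frac1\pi\int_0^\pi\log|\mathcal B(e^{\chi(\varphi)})|\,d\varphi\ge-NV. \tag{A.3}$$

*Step 3: relative error.* Suppose the relative error is at most $\varepsilon$ for every $\mu_s$. Then, for almost every $\theta$, we have $|F_\theta(-s)|\le e^{2\varepsilon}-1$ for all rational $s>0$, and hence for all $s>0$ by continuity. Equations A.2 and A.3 give $e^{2\varepsilon}-1\ge e^{-NV}$, as claimed.

*Step 4: total variation.* Suppose the bias is at most $\varepsilon$ for every $\mu_s$. The derivative of the log posterior density lies in $[-1,1]$, so that density is at least $e^{-L}/L$. Hence

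$$\frac1L\int_0^L|\rho_s-1|\,d\theta\le2e^L\varepsilon .$$

We may assume $\varepsilon\le e^{-L}/4$, by choosing $c_L\le e^{-L}/4$. Let $\bar\rho_s$ be the average of $\rho_s$ over $[0,L]$. Then $\bar\rho_s\ge1/2$ and $F_\theta(-s)=1-\rho_s(\theta)/\bar\rho_s$, so

$$\frac1L\int_0^L|F_\theta(-s)|\,d\theta\le8e^L\varepsilon\qquad\text{for all }s>0 .$$

The kernel in equation A.2 is at most $e^{L/2}/(1+\tau^2)$. By Fubini's theorem,

$$\frac1L\int_0^L|\mathcal B(e^\theta)|\,d\theta\le8e^{3L/2}\varepsilon .$$

On the other hand, substitute $\theta=\chi(\varphi)$ and apply Jensen's inequality and equation A.3:

$$\frac1L\int_0^L|\mathcal B(e^\theta)|\,d\theta\ge\frac\pi L\,e^{-NV}\exp\Big\{\frac1\pi\int_0^\pi\log|\chi'(\varphi)|\,d\varphi\Big\}.$$

The last integral is finite, because $\chi'$ is real analytic and not identically zero, and it depends only on $L$. Comparing the last two displays proves the theorem. ∎

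**Proof of Theorem 6.** Regard $\mu$ as a vector of positive masses indexed by $\{0,1\}^d$. Integrating equation 3.1 over the $t_j$ gives a homogeneous polynomial $P_\theta(\mu)$ of degree $m$ with nonnegative coefficients. Put

$$q_\theta(\mu)=e^{-\theta\cdot S(x)}\kappa_\mu(\theta)P_\theta(\mu),$$

and let $q(\mu)$ be its average over $\Theta$. The hypothesis gives $|\log(q_\theta(\mu)/q(\mu))|\le1/10$ for almost every $\theta$.

Take $\mu(t)=e^{-L|t|_1/2}$. For each $t$, let $\mu^t$ be obtained from $\mu$ by dividing the mass at $t$ by $e$. Since $P_\theta(\mu^t)\le P_\theta(\mu)$,

$$\log q(\mu)-\log q(\mu^t)\ge\log\frac{\kappa_\mu(\theta)}{\kappa_{\mu^t}(\theta)}-\frac15 . \tag{A.4}$$

This holds for almost every $\theta$, and hence for all $\theta\in\Theta$ by continuity.

At $\theta=Lt$, the model with density of states $\mu$ gives the point $t$ probability $(1+e^{-L/2})^{-d}\ge e^{-1/2}$. The right side of equation A.4 is then at least

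$$-\log\{1-(1-e^{-1})e^{-1/2}\}-\tfrac15>\tfrac14 .$$

Because $q$ has nonnegative coefficients, $\log q$ is convex in the logarithms of the masses. So the left side of equation A.4 is at most $\mu(t)\,\partial\log q/\partial\mu(t)$. By Euler's identity, these $2^d$ quantities sum to $m+1$. Hence $m+1\ge2^d/4$. ∎

## Appendix B: Proof of Corollary 1

**Lemma 2.** *Let $\Theta$ be a compact box in $\{\alpha>0,\ \beta\ge0\}$. There are $\rho,C>0$, depending only on $\Theta$ and $\Delta$, such that $\psi$ is holomorphic and $|\psi|\le Cn$ within complex distance $\rho$ of $\Theta$.*

*Proof.* Put $z=e^{-2\alpha}$ and $a=e^{-2\beta}$. Then

$$\kappa=e^{\alpha n+\beta|E|}\sum_Uz^{|U|}a^{|\partial U|},$$

where $U$ is the set of negative sites and $\partial U$ is its edge boundary.

We use the contraction lemma of Asano (1970; see also Ruelle, 1971). If $p_0+p_1z_1+p_2z_2+p_3z_1z_2$ has no zero with $|z_1|<r_1$ and $|z_2|<r_2$, then $p_0+p_3z$ has no zero with $|z|<r_1r_2$.

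For $a\in[0,1]$, the edge polynomial $1+a(z_1+z_2)+z_1z_2$ has no zero in the open unit bidisc, because $1+az_1\ne0$ and

$$|1+az_1|^2-|a+z_1|^2=(1-a^2)(1-|z_1|^2)\ge0 .$$

Let $\alpha_0$ be the least value of $\alpha$ on $\Theta$, and choose $t<1$ with $t^\Delta>e^{-\alpha_0}$. By compactness, the edge polynomial has no zero with $|z_1|,|z_2|\le t$, for all $a$ in a fixed complex neighborhood of $[0,1]$.

Multiply the edge polynomials, with separate variables for each edge, and contract the variables belonging to each site. An isolated site contributes the factor $1+z$. The result is the sum over $U$ above, so that sum is nonzero for $|z|<t^\Delta$. Thus $\kappa$ has no zeros in a fixed convex complex neighborhood of $\Theta$.

In that neighborhood $\operatorname{Re}\psi\le Cn$, and at real points $|\psi|\le Cn$. The Borel–Carathéodory inequality, applied on complex lines through points of $\Theta$, gives $|\psi|\le C'n$ on a neighborhood of half the radius. ∎

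**Part (a).** By lemma 2, theorem 3 applies with a fixed $v>0$ and $H=Cn$. Lemma 1 then gives the bound.

**Part (b).** Lemma 2 and Cauchy's estimates show that the second and fourth derivatives of $\psi$ are $O(n)$ on a fixed ball about $\theta^*$.

On that ball we also have $\nabla^2\psi\succeq\lambda nI$ for some $\lambda>0$. To see this, greedily choose at least $n/(4\Delta^2)$ disjoint edges, no two of which are joined by an edge. Condition on all the other sites. The chosen pairs are then independent, and each has its four probabilities bounded below. A pair $ij$ contributes to $w\cdot S$ the amount

$$(w_1+w_2b_i)x_i+(w_1+w_2b_j)x_j+w_2x_ix_j,\qquad |b_i|,|b_j|\le\Delta .$$

Its conditional variance is at least a constant times $|w|^2$. The law of total variance gives the lower bound on $\nabla^2\psi=\operatorname{Cov}(S)$.

Ghosal and Mukherjee (2020, theorem 1.15 of arXiv:1801.06570) prove that the joint pseudo-likelihood estimate is $\sqrt n$-consistent when $\beta^*>0$ and $\alpha^*\ne0$. Their conditions are that the nonnegative coupling matrix has bounded row sums and that its squared entries sum to at least a constant times $n$. Both hold here.

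Let $\ell$ be the log likelihood. Since $E|\nabla\ell(\theta^*)|^2=O(n)$, with probability tending to one we have

$$|c-\theta^*|\le r/4,\qquad |\nabla\ell(\theta^*)|\le\sqrt{n\log n}.$$

On this event, if $|\theta-\theta^*|=r/4$, then

$$\ell(\theta)-\ell(\theta^*)\le\Big(\frac{C_0}4-\frac{\lambda C_0^2}{32}\Big)\log n\le-4\log n$$

for $C_0$ large enough. By concavity, the same bound holds whenever $|\theta-\theta^*|\ge r/4$. For $|\theta-\theta^*|\le1/n$ and large $n$, we have $\ell(\theta)-\ell(\theta^*)\ge-1$.

The posterior mass outside $B(\theta^*,r/4)$ is therefore $O(n^{-2})$, and this ball is contained in $B(c,r/2)$. By theorem 2, the distance from $\tilde\pi$ to the restricted posterior is $O(nr^4)=O(n^{-1}\log^2n)$. Adding the two errors completes the proof. ∎
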